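# On the Bahncard problem with arbitrary tariffs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Bahncard Problem on networks with many zones, each of which sells one card with its own price and validity period. A trip consists of legs, and a leg may cross any number of zones. The fare is a non-increasing function of the set of legs for which the traveler holds all cards. For every family of such functions, we determine the optimal randomized competitive ratio against an oblivious adversary, in the worst case over all networks. It is the value of an explicit optimization problem over the distribution of one threshold, and it is attained by an algorithm which draws this threshold only once. In particular, the ratio is the same whether or not cards expire, as Fleischer conjectured for a single card. If the legs of a trip must be distinct single zones, we find the exact ratio for set cover with penalties and bounded frequency, and we show that expiry costs at most a factor of 4 for every family. On one fixed network with a fixed list of trips, however, expiry can cost a factor arbitrarily close to 2.

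*Keywords:* Bahncard Problem; Competitive analysis; Leasing; Online covering; Randomized algorithm

## 1. Introduction

In the *Bahncard Problem* of Fleischer [5], a traveler may at any time pay $C$ for a card which multiplies all ticket prices by $\beta$ during the next $T$ time units. She learns about her trips one at a time. Fleischer showed that $e/(e-1+\beta)$ is the optimal randomized competitive ratio if the card never expires. He conjectured that expiry does not change this ratio, and that one random threshold, drawn at the start, suffices to attain it. Karlin, Kenyon and Randall [6] confirmed this.

A real journey may involve many cards. It may cross several zones, it may have alternative routes, and its discounts may reinforce or exclude each other. We describe such a journey by a *fare rule*, a non-increasing function $g:\{0,1\}^k\to[0,\infty)$. The $a$th argument says whether the traveler has valid cards for all zones on the $a$th leg. A *tariff* $\Gamma$ is any set of fare rules. The adversary chooses the network, and for each trip a rule from $\Gamma$, a price which scales the rule, and an arbitrary set of zones for each leg.

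We show that both parts of Fleischer's conjecture have an analogue for every tariff, and we determine the ratio. Let $\hat g$ be the largest convex function on $[0,1]^k$ which agrees with $g$ on $\{0,1\}^k$. Let $[q\ge\theta]$ be the 0–1 vector marking the coordinates of $q$ which are at least $\theta$. Then the optimal randomized ratio is the least $\rho$ for which some random $\theta\in(0,1]\cup\{\infty\}$ satisfies

$$\mathbb E[1/\theta]\le\rho\quad\text{and}\quad \mathbb E\,g([q\ge\theta])\le\rho\,\hat g(q)\ \text{ for all } g\in\Gamma \text{ and all } q$$

(Theorem 6). Time, card prices and request sequences do not occur in this formula. For example, suppose that a trip has $k$ alternative routes and is reduced by the factor $\beta$ as soon as one route is covered. Then the ratio is

$$\frac{1}{1-(1-\beta)e^{-1/k}},$$

which for $k=1$ is Fleischer's constant.

Two features of the model matter. First, the lower bound uses legs with many zones. If the legs of a trip are distinct single zones, independent thresholds can beat a common one. For online set cover with penalties, where each element lies in at most $k$ sets, we show that the exact ratio is the root of $\int_0^1 k\,du/(\rho-u^k)=1$, with or without expiry. For general tariffs with such legs we only prove that expiry costs at most a factor of 4. Second, the ratio is a worst case over networks. We give a fixed network and list of trips for which expiry raises the ratio from 1 to almost 2. So the main theorem has no instance-by-instance version.

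The exact randomized ratios we know from earlier work concern particular cost functions. Besides [5, 6], the closest is the ratio $e/(e-1)$ of Wang and Wong [16] for online bipartite vertex cover, which corresponds to one route, $\beta=0$ and no expiry. Several kinds of cards for the same trips are studied in [3, 11, 15]. Azar et al. [1] gave a deterministic 3-competitive algorithm for vertex cover with delay. For a discrete-time version of that problem we obtain the randomized ratio $2.383$. Recent lower bounds for randomized vertex cover and set cover appear in [4, 10].

Our theorem is closer in spirit to the offline results of Raghavendra [13] and Kumar et al. [8]. They show that one generic algorithm is optimal for a whole class of constraint problems, assuming the Unique Games Conjecture. Our lower bound needs no complexity assumption.

We use several known ideas. The algorithm is primal–dual [2], and rounding at a random threshold is familiar from offline prize-collecting problems [17]. The adversary labels each card by the set of candidate solutions containing it, as in the dictatorship tests of [8]. The conditional probability that the offline solution contains a card is a martingale, a viewpoint which Kesselheim et al. [7] use to prove upper bounds. We drive these martingales by Moran's population model [12].

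Section 2 fixes the model. Section 3 gives the algorithm, and Section 4 the matching lower bound and two examples. Sections 5 and 6 treat single-zone legs and fixed networks.

## 2. Definitions

A tariff may be infinite, and its rules may have different numbers of legs. A *network* is a finite set $J$ of zones. Zone $j$ sells one card of price $C_j>0$ and validity period $T_j\in(0,\infty]$. A card bought at time $t$ is valid during $[t,t+T_j)$.

The adversary presents a finite sequence $\sigma=\sigma_1\sigma_2\cdots$ of requests at times $t_1<t_2<\cdots$. Request $\sigma_i$ consists of a price $p\ge0$, a rule $g\in\Gamma$, and legs $Z_1,\dots,Z_k\subseteq J$. The algorithm sees the request and may then buy cards. If $x\in\{0,1\}^J$ marks its valid cards afterwards, it pays the fare

$$f_i(x)=p\,g\Big(\min_{j\in Z_1}x_j,\dots,\min_{j\in Z_k}x_j\Big),$$

where an empty minimum is 1. The request is *simple* if its legs are distinct singletons.

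The *window* $W_{ij}$ is the set of indices $l\le i$ such that a card for $j$ bought at $\sigma_l$ is valid at $\sigma_i$. It is an interval ending at $i$. Our algorithm needs only this property, so it also works with *arbitrary windows*, meaning any such intervals announced with the request.

A randomized online algorithm `A` is *$\rho$-competitive* if its expected cost for cards and fares satisfies $c_{\mathtt A}(\sigma)\le\rho\,c_{\mathtt{OPT}}(\sigma)$ for every $\sigma$ fixed in advance. We call $\rho$ *achievable* for $\Gamma$ if every network has a $\rho$-competitive algorithm.

We need two extensions of a rule $g$ to $[0,1]^k$. The *convex extension* $\hat g(q)$ is the minimum of $\mathbb E\,g(X)$ over all random $X\in\{0,1\}^k$ with mean $q$. The *multilinear extension* $\tilde g(q)$ is $\mathbb E\,g(X)$ when $X$ has mean $q$ and independent coordinates. Both are continuous and non-increasing.

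Replacing $g$ by $\hat g$ in the definition of $f_i$ gives a function $F_i$ on $[0,1]^J$ which agrees with $f_i$ on 0–1 vectors. It is convex, because minima are concave and $\hat g$ is convex and non-increasing.

A random threshold $\theta\in(0,1]\cup\{\infty\}$ is *$\rho$-admissible* if

$$\mathbb E[1/\theta]\le\rho\tag{1}$$

and

$$\mathbb E\,g([q\ge\theta])\le\rho\,\hat g(q)\quad\text{for all } g\in\Gamma \text{ and all } q\in[0,1]^k.\tag{2}$$

Let $R(\Gamma)$ be the infimum of all $\rho$ for which such a threshold exists.

**Observation 1.**
(a) *Condition (2) implies the same condition with $[q>\theta]$ in place of $[q\ge\theta]$.*
(b) *If $R(\Gamma)$ is finite, the infimum is attained.*

**Proof.** (a) Apply (2) to $\lambda q$ and let $\lambda\uparrow1$.

(b) Consider the compact space $[0,1]\cup\{\infty\}$, where $\infty$ is isolated, and put $1/0=\infty$. The functions $\theta\mapsto1/\theta$ and $\theta\mapsto g([q\ge\theta])$ are non-negative and lower semicontinuous for every real vector $q$. Hence upper bounds on their expectations are preserved under limits in distribution. By (1), a limit has no mass at 0. □

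## 3. A randomized online algorithm

The algorithm `THRESH` has a parameter $\rho>0$. At the start it draws thresholds $\theta_j\in(0,1]\cup\{\infty\}$, one per zone, from a joint distribution with $\mathbb E[1/\theta_j]\le\rho$. For the main theorem they will all be equal. The measure

$$\nu_j(du)=\frac{\Pr(\theta_j\in du)}{\rho u}$$

on $(0,1]$ has total mass at most 1.

For each zone $j$ and each $u\in(0,1]$, `THRESH` keeps an account. At request $i$ it deposits an amount $s_{ij}(u)$, and deposits expire like cards. The *deficit* of the account is

$$d_{ij}(u)=\Big(1-\sum_{l\in W_{ij},\ l<i}s_{lj}(u)\Big)_+ .$$

To serve $\sigma_i$, `THRESH` computes a vector $q_i\in[0,1]^J$ which minimizes the convex function

$$F_i(q)+\sum_j C_j\int (q_j-u)_+\,d_{ij}(u)\,\nu_j(du).$$

At $q_{ij}$, the $j$th term of the sum has left derivative $C_j\int_{u<q_{ij}}d_{ij}\,d\nu_j$ and right derivative $C_j\int_{u\le q_{ij}}d_{ij}\,d\nu_j$. The sum is finite on all of $\mathbb R^J$, so the sum rule for subgradients [14, Theorem 23.8] applies. It gives numbers $y_{ij}$ between these two derivatives such that

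$$F_i(q_i)+y_i\cdot q_i\le F_i(x)+y_i\cdot x\quad\text{for all }x\in[0,1]^J.\tag{3}$$

`THRESH` deposits $s_{ij}(u)=d_{ij}(u)$ for $u<q_{ij}$ and nothing for $u>q_{ij}$. At $u=q_{ij}$ it deposits an amount in $[0,d_{ij}(u)]$, chosen so that

$$y_{ij}=C_j\int s_{ij}\,d\nu_j .$$

None of this depends on the drawn thresholds. Finally, `THRESH` buys a card for each zone $j$ which has $q_{ij}>\theta_j$ and no valid card.

**Theorem 2.** *Suppose that every request satisfies*

$$\mathbb E\,f_i\big(([q_j>\theta_j])_{j\in J}\big)\le\rho F_i(q)\quad\text{for all }q\in[0,1]^J.\tag{4}$$

*Then* `THRESH` *is $\rho$-competitive, even with arbitrary windows.*

**Proof.** By (4), the expected fares total at most $\rho\sum_iF_i(q_i)$.

Let $n_j(u)$ be the number of cards bought for $j$ if $\theta_j=u$. If such a card is bought at $\sigma_i$, then $u<q_{ij}$, so $\sum_{l\in W_{ij}}s_{lj}(u)\ge1$. The windows of these purchases are disjoint, since none contains an earlier purchase. Hence $n_j(u)\le\sum_i s_{ij}(u)$. The expected cost of the cards for $j$ is therefore

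$$C_j\int n_j(u)\,\rho u\,\nu_j(du)\le\rho\sum_i C_j\int u\,s_{ij}(u)\,\nu_j(du)\le\rho\sum_i q_{ij}y_{ij}.$$

Let $x_i$ mark the valid cards of `OPT` at $\sigma_i$. By (3),

$$c_{\mathtt{THRESH}}(\sigma)\le\rho\sum_i\big(f_i(x_i)+y_i\cdot x_i\big).$$

It remains to bound $\sum_i y_i\cdot x_i$ by the card cost of `OPT`. Suppose `OPT` buys a card for $j$ at $\sigma_l$, and let $I=\{i: l\in W_{ij}\}$. If $i'<i$ are both in $I$, then $i'\in W_{ij}$. By induction, the definition of the deficit gives $\sum_{i\in I}s_{ij}(u)\le1$ for all $u$. Thus $\sum_{i\in I}y_{ij}\le C_j$, and we sum over all purchases of `OPT`. □

**Corollary 3.** *If all $\theta_j$ equal one $\rho$-admissible threshold, then* `THRESH` *is $\rho$-competitive for $\Gamma$.*

**Proof.** A leg is covered whenever the minimum of $q$ over its zones exceeds $\theta$. So (4) follows from Observation 1(a). □

## 4. A matching lower bound

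In the following construction cards never expire. The adversary plants an offline solution and reveals it slowly. A card first belongs to this solution with probability $1/N$. Its conditional probability later reaches the value $\theta=\ell/N$ with probability $1/(N\theta)$. An algorithm which buys at $\theta$ therefore spends $1/\theta$ times as much on cards as the adversary, which explains (1). The main task is to force an arbitrary algorithm to behave in this way.

Fix $N\ge2$ and large integers $n,M,L$, and write $[N]=\{1,\dots,N\}$. The zones are arranged in weighted *clusters*. Each zone has a *label*, which is a subset of $[N]$, and its *level* is the size of this label. We start with $L^{nM}$ empty clusters of equal weight and total weight 1. Each of $n$ *rounds* consists of three steps.

1. *Drift.* Each cluster independently chooses a uniformly random ordered pair $z\ne z'$ in $[N]$. In each of its labels, the membership of $z$ is overwritten by that of $z'$.
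2. *New zones.* Each cluster receives a zone with label $\{1\}$, whose card price is the weight of the cluster.
3. *Merging.* There are $M$ *stages*. In each stage, every cluster applies its own independent uniform permutation of $[N]$ to its labels. Then the clusters are merged in predetermined groups of $L$, and their weights are added.

At the end of each stage we present requests, to be specified below, which depend only on the random choices made so far. The zones and their prices are not random. A cluster of weight $w$ contains zones of total price at most $nw$.

Let $K$ range over the clusters created in all stages, and let $w_K$ be the weight of $K$. Then $\frac1M\sum_Kw_K=n$.

A zone is *fresh* in a round if its level is higher than in all its earlier rounds. In particular, new zones are fresh. Let $m_K(S)$ be the total price of the fresh zones in $K$ with label $S$.

Fix a deterministic algorithm `A`. Let $\varphi_K(S)$ be the fraction of $m_K(S)$ which `A` owns after the requests of the stage that created $K$, with $\varphi_K(S)=1$ if $m_K(S)=0$. For $\ell\in[N]$ put $\varphi_K(\ell)=\max_{|S|=\ell}\varphi_K(S)$. Finally, let

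$$\omega_\ell=\frac1{\ell(\ell+1)}\quad(\ell<N),\qquad\omega_N=\frac1N,\qquad\text{so that}\quad\sum_{\ell\ge h}\omega_\ell=\frac1h .$$

**Lemma 4.** *Let $\varepsilon>0$. If $n$, then $M$, and then $L$ are chosen large enough, every* `A` *has expected card cost at least*

$$\frac1M\sum_Kw_K\sum_\ell\omega_\ell\,\mathbb E\,\varphi_K(\ell)-\varepsilon n .$$

**Proof.** Given the past, a drift moves a zone from level $\ell$ to each of $\ell-1$ and $\ell+1$ with probability $\ell(N-\ell)/(N(N-1))$. Imagine that the drift continues forever after round $n$. By the gambler's ruin formula, a new zone reaches level $\ell$ with probability $1/\ell$. A zone at level $\ell$ never exceeds that level afterwards with probability $\ell\omega_\ell$.

Let $O_{\ell,r}$ be the total price of the zones which are fresh at level $\ell$ in round $r$ and which `A` owns at the end of that round. For a given zone, consider the event that it is counted in $O_{\ell,r}$ and never exceeds level $\ell$. These events are disjoint for different pairs $(\ell,r)$. Hence the expected card cost is at least

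$$\sum_{\ell,r}\ell\omega_\ell\,\mathbb E\,O_{\ell,r}.\tag{5}$$

Let $K$ be created in round $r$, and fix $\ell$. Let $o_K(S)$ be the part of $m_K(S)$ which `A` owned before the stage, and put $o_K(\ell)=\sum_{|S|=\ell}o_K(S)$. Let $b_K$ be the total price of the zones of $K$ bought during the stage. Then

$$\varphi_K(S)\,m_K(S)\le o_K(S)+b_K.\tag{6}$$

Let $|S|=\ell$, and let $\pi_{\ell,r}$ be the probability that a new zone reaches level $\ell$ within $r-1$ drifts. The $L$ constituents of $K$ have independent label histories, and each round contributed zones of total price $w_K$. So $m_K(S)$ is a sum of $L$ independent terms in $[0,nw_K/L]$, and its mean is $\pi_{\ell,r}w_K/\binom N\ell$.

Now condition on everything before the stage. Since the permutations are independent, $o_K(S)$ is also a sum of $L$ independent terms in this range, and its mean is $o_K(\ell)/\binom N\ell$. In both cases the expected absolute deviation from the mean is at most $nw_K/\sqrt L$.

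Apply (6) to a set $S$ which attains $\varphi_K(\ell)$, and bound its deviations by the sum of the deviations of all sets of size $\ell$. This gives

$$\pi_{\ell,r}\,w_K\,\mathbb E\,\varphi_K(\ell)\le\mathbb E\,o_K(\ell)+2^N\,\mathbb E\,b_K+2\cdot4^N\,\frac{nw_K}{\sqrt L}.$$

Over the clusters of one stage, the $o_K(\ell)$ sum to at most $O_{\ell,r}$. Over all stages, the $b_K$ sum to at most $n$. We multiply by $\ell\omega_\ell/M\le 1/M$ and sum over $K$ and $\ell$. It follows that (5) is at least

$$\frac1M\sum_Kw_K\sum_\ell\omega_\ell\,\mathbb E\,\varphi_K(\ell)-\sum_{\ell,r}\Big(\frac1\ell-\pi_{\ell,r}\Big)-\frac{N2^Nn}M-\frac{2N4^Nn^2}{\sqrt L}.$$

Since $\pi_{\ell,r}\uparrow1/\ell$, the first error term is $o(n)$. The choices of $M$ and $L$ take care of the other two. □

We now turn to the requests. A *pattern* $\tau=(g;S_1,\dots,S_k)$ consists of a rule $g\in\Gamma$ and non-empty sets $S_a\subseteq[N]$. A *profile* is a function $\varphi:[N]\to[0,1]$. It is a *step* if $\varphi(\ell)=[\ell\ge h]$ for some $h\in[N]\cup\{\infty\}$. Put

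$$\mathrm{off}(\tau)=\frac1N\sum_{z\in[N]}g([z\in S_1],\dots,[z\in S_k]),\qquad \mathrm{on}(\tau,\varphi)=\tilde g\big(\varphi(|S_1|),\dots,\varphi(|S_k|)\big).$$

**Lemma 5.** *Suppose $\rho$ is achievable on simple requests without expiry. Then for every $N\ge2$ there is a random profile $\varphi$ with*

$$N\sum_\ell\omega_\ell\,\mathbb E\,\varphi(\ell)\le\rho\quad\text{and}\quad\mathbb E\,\mathrm{on}(\tau,\varphi)\le\rho\,\mathrm{off}(\tau)\ \text{ for all }\tau.\tag{7}$$

*If $\rho$ is achievable on all requests without expiry, then $\varphi$ can be taken to be a random step.*

**Proof.** Let $\Phi$ be the set of all profiles in the first case and the set of steps in the second. Suppose no distribution on $\Phi$ satisfies (7). By compactness, finitely many of the constraints are already infeasible. Strict separation of convex sets then gives finitely many multipliers $p_\tau\ge0$ and some $\eta>0$ such that

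$$\sum_\ell\omega_\ell\varphi(\ell)+\sum_\tau p_\tau\,\mathrm{on}(\tau,\varphi)\ge\rho\Big(\frac1N+\sum_\tau p_\tau\,\mathrm{off}(\tau)\Big)+\eta\quad\text{for all }\varphi\in\Phi.\tag{8}$$

Here we used strictness to make the multiplier of the first constraint positive, and then scaled it to $1/N$.

In each new cluster $K$ we present requests for each of these patterns $\tau$, of total price at most $P=p_\tau w_K/M$. We also define a profile $\chi_K\in\Phi$ with $\chi_K\le\varphi_K$.

*General requests.* We present one request with rule $g$ and price $P$. Its $a$th leg consists of all zones of $K$ whose label contains $S_a$. Call a non-empty set $S$ *covered* if, after the stage, `A` owns all zones of $K$ whose label contains $S$. Let $h$ be the least size of a covered set, or $\infty$ if there is none, and let $\chi_K(\ell)=[\ell\ge h]$.

Supersets of covered sets are covered, so $\chi_K\le\varphi_K$. No set of size less than $h$ is covered, so `A` pays a fare of at least $P\cdot\mathrm{on}(\tau,\chi_K)$.

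*Simple requests.* For each tuple $(j_1,\dots,j_k)$ of distinct fresh zones of $K$ with labels $S_1,\dots,S_k$, we present the request with rule $g$, these legs, and price $P\prod_aC_{j_a}/m_K(S_a)$. Let $\chi_K=\varphi_K$. If all $m_K(S_a)$ were positive and tuples with repetitions were included, `A` would pay at least

$$P\,\tilde g(\varphi_K(S_1),\dots,\varphi_K(S_k))\ge P\cdot\mathrm{on}(\tau,\chi_K).$$

Every zone of $K$ has price at most $w_K/L$. So the omitted tuples make up a fraction of at most $k^2w_K/(L\min_am_K(S_a))$ of $P$. In rounds $r\ge N$ all $\pi_{\ell,r}$ are positive. By the deviation bound in Lemma 4, each $m_K(S_a)/w_K$ then converges in probability to a positive constant as $L\to\infty$. The finitely many rules in use are bounded, so the first $N$ rounds account for only $O(1)$. The total expected shortfall is therefore at most $\varepsilon n$ for large $n$ and $L$.

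In both cases, Lemma 4 and (8) give

$$\mathbb E\,c_{\mathtt A}\ge\rho n\Big(\frac1N+\sum_\tau p_\tau\,\mathrm{off}(\tau)\Big)+(\eta-2\varepsilon)n.\tag{9}$$

The offline traveler picks $z^*\in[N]$ uniformly and buys the cards of all zones whose final label contains $z^*$. We trace this index backwards through the construction. A permutation is undone by its inverse. A drift with pair $(z,z')$ is undone by sending $z$ to $z'$ and fixing all other indices. In this way each cluster at each moment gets an index, and one of its zones is bought exactly if its current label contains that index.

This index depends only on later random choices, and by symmetry it is uniform. So each card is bought with probability $1/N$, and the requests for $\tau$ in $K$ have expected fare at most $P\cdot\mathrm{off}(\tau)$. Hence

$$\mathbb E\,c_{\mathtt{OPT}}\le n\Big(\frac1N+\sum_\tau p_\tau\,\mathrm{off}(\tau)\Big).$$

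Take $\varepsilon<\eta/2$. The input distribution does not depend on `A`, so (9) holds for randomized algorithms as well. No algorithm is $\rho$-competitive on this network, a contradiction. □

Patterns approximate the convex extension. More precisely, for all $g\in\Gamma$ and $q\in[0,1]^k$ there is a pattern with

$$\mathrm{off}(\tau)\le\hat g(q)\quad\text{and}\quad|S_a|\le Nq_a+2^k+1\ \text{ for all } a.\tag{10}$$

To see this, let $\mu$ be a distribution which attains $\hat g(q)$. Assign $\lfloor(N-1)\mu(x)\rfloor$ indices to each $x\in\{0,1\}^k$. Between 1 and $2^k+1$ indices remain, and we assign them to the all-ones vector, where $g$ is smallest. Let $S_a$ consist of the indices whose vector has $x_a=1$.

**Theorem 6.** *Let $\Gamma$ be any tariff, with legs of any size allowed. A real number $\rho\ge1$ is achievable for $\Gamma$ if and only if $\rho\ge R(\Gamma)$. This holds without expiry, with any common validity period, with individual validity periods, and with arbitrary windows.*

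**Proof.** The upper bound follows from Corollary 3 and Observation 1(b). A finite sequence can be presented before any card expires, so it suffices to prove the lower bound without expiry.

Let $\rho$ be achievable. For each $N$, Lemma 5 gives a random step $[\ell\ge h_N]$. Put $\theta_N=h_N/N$. The first inequality of (7) says that $\mathbb E[1/\theta_N]\le\rho$. A subsequence of the $\theta_N$ converges in distribution to some $\theta$. As in Observation 1(b), this $\theta$ satisfies (1).

Fix $g$, $q$ and $\delta>0$, and write $q+\delta$ for $q$ with $\delta$ added to each coordinate. For large $N$, the pattern from (10) has $|S_a|/N\le q_a+\delta$. So (7) gives

$$\mathbb E\,g([q+\delta\ge\theta_N])\le\rho\,\hat g(q).$$

By lower semicontinuity the same holds for $\theta$, and letting $\delta\downarrow0$ gives (2). Thus $\theta$ is $\rho$-admissible. □

**Corollary 7.** *Let $0\le\beta<1$.*
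(a) *The tariff with the single rule $g(x)=\beta+(1-\beta)\prod_{a=1}^k(1-x_a)$ has ratio $1/(1-(1-\beta)e^{-1/k})$.*
(b) *The tariff of all submodular rules with $g(\mathbf 1)\ge\beta g(\mathbf 0)$ has ratio $e/(e-1+\beta)$.*

**Proof.** (a) Here $\hat g(q)=\beta+(1-\beta)(1-\sum_aq_a)_+$. The left side of (2) depends only on $u=\max_aq_a$, so the worst case is $q=(u,\dots,u)$. Let $\rho>1$ with $\rho\beta\le1$, and put $c=(1-1/\rho)/(1-\beta)$. Then (2) reads

$$\Pr(\theta\le u)\ge\rho\,(\min\{ku,1\}-c).$$

The expectation of $1/\theta$ is smallest if $\theta$ has density $\rho k$ on $[c/k,1/k]$ and its remaining mass at $\infty$. It then equals $\rho k\ln(1/c)$, so (1) holds exactly if $c\ge e^{-1/k}$.

(b) The lower bound is the case $k=1$ of (a). The optimal threshold for that case has density $\rho$ on $[1/e,1]$ and mass $\rho\beta/e$ at $\infty$. For submodular $g$, Lovász [9] showed that $\hat g(q)=\int_0^1g([q\ge u])\,du$. Therefore

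$$\mathbb E\,g([q\ge\theta])=\rho\int_{1/e}^1g([q\ge u])\,du+\frac\rho e\,\beta g(\mathbf 0)\le\rho\,\hat g(q),$$

because the integrand is at least $g(\mathbf 1)\ge\beta g(\mathbf 0)$ on $[0,1/e]$. □

## 5. Simple requests

On simple requests it can pay to use different thresholds in different zones. Consider first the rules $\prod_{a=1}^{k'}(1-x_a)$ for $1\le k'\le k$. This is online set cover with penalties, where cards are sets and each element lies in at most $k$ of them. Let $\rho_k$ be the unique $\rho>1$ with

$$\int_0^1\frac{k\,du}{\rho-u^k}=1 .$$

**Theorem 8.** *For these rules and simple requests, the optimal ratio is $\rho_k$, both without expiry and with arbitrary windows.*

**Proof.** For $\rho>1$ let $\theta=(1-U^k/\rho)/k$, where $U$ is uniform on $[0,1]$. Then

$$\Pr(\theta\ge u)=\min\{1,\rho(1-ku)_+\}^{1/k},$$

and $\mathbb E[1/\theta]\le\rho$ holds exactly if $\rho\ge\rho_k$.

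For the upper bound, let $\rho=\rho_k$ and run `THRESH` with independent copies of $\theta$. To check (4), pad the values $q_a$ of the requested zones with zeros to length $k$. If some $q_a\ge1/k$, the penalty is paid with probability 0. Otherwise, by the inequality of arithmetic and geometric means, this probability is at most

$$\rho\prod_a(1-kq_a)^{1/k}\le\rho\Big(1-\sum_aq_a\Big).$$

So Theorem 2 applies.

Conversely, let $\rho>1$ be achievable. Apply Lemma 5 to a pattern of $k$ sets of size $\ell$ whose union has size $\min\{k\ell,N\}$. By Jensen's inequality,

$$(1-\mathbb E\,\varphi(\ell))^k\le\mathbb E\,(1-\varphi(\ell))^k\le\rho\,(1-k\ell/N)_+ .$$

Hence $\mathbb E\,\varphi(\ell)\ge\Pr(\theta\le\ell/N)$. The first inequality of (7) now gives $\mathbb E[N/\lceil N\theta\rceil]\le\rho$. Letting $N\to\infty$ shows that $\rho\ge\rho_k$. □

We have $\rho_1=e/(e-1)$ and $\rho_2\approx2.382$. For $k=2$ and $\beta=0$, Corollary 7(a) gives about $2.541$, so long legs do make the problem harder.

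The upper bound also applies to set cover with delay [1] in discrete time, provided the current delay rates of all released elements are announced at the start of each step. In each step we issue one request per released element. Its price is the current delay rate, and its windows begin at the release of the element.

For general tariffs we obtain a weaker statement than Theorem 6.

**Theorem 9.** *Let $\Gamma$ be any tariff. If $\rho\ge1$ is achievable on simple requests without expiry, then $4\rho$ is achievable on simple requests with arbitrary windows.*

**Proof.** Let $N=2^s$ and take $\varphi$ from Lemma 5. Let $B_0=\{N\}$ and $B_b=\{\ell:N2^{-b}\le\ell<N2^{1-b}\}$ for $1\le b\le s$. Let $\psi_b$ be the $\omega$-weighted average of $\varphi$ on $B_b$, with $\psi_b=0$ for $b>s$. Since $N\sum_{\ell\in B_b}\omega_\ell\ge2^{b-1}$, we have

$$\sum_b2^{b-1}\,\mathbb E\,\psi_b\le\rho.\tag{11}$$

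Fix $g$ and $b_1,\dots,b_k$, and apply (10) with $q_a=2^{-b_a}$. Enlarging the sets of a pattern does not increase $\mathrm{off}(\tau)$. So we may prescribe each $|S_a|$ freely in $B_{b_a}$, apart from an $\omega$-fraction $o(1)$ of this block as $N\to\infty$. Averaging (7) over independent choices of these sizes and using multilinearity, we get

$$\mathbb E\,\tilde g(\psi_{b_1},\dots,\psi_{b_k})\le\rho\,\hat g(2^{-b_1},\dots,2^{-b_k})+o(1).\tag{12}$$

Pass to a subsequential limit in distribution of $(\psi_0,\psi_1,\dots)$ in the compact space $[0,1]^{\mathbb N}$. The limit satisfies (11), and it satisfies (12) without the error term. Since $\mathbb E\,\psi_b\to0$, inequality (12) extends by continuity to $b_a=\infty$, where $\psi_\infty=0$.

Now draw $\psi$. Given $\psi$, each zone $j$ independently marks each $b$ with probability $\psi_b$. By (11), almost surely only finitely many are marked. Let $\theta_j=2^{-b-1}$ for the largest marked $b$, and $\theta_j=\infty$ if there is none. Then

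$$\mathbb E[1/\theta_j]\le\sum_b2^{b+1}\,\mathbb E\,\psi_b\le4\rho .$$

Given $q\in[0,1]^k$, choose $b_a$ with $2^{-b_a-1}<q_a\le2^{-b_a}$, and $b_a=\infty$ if $q_a=0$. Conditioned on $\psi$, the zone of leg $a$ has threshold below $q_a$ with probability at least $\psi_{b_a}$, independently of the other legs. So (12) and the monotonicity of $\tilde g$ and $\hat g$ imply (4), and Theorem 2 applies with parameter $4\rho$. □

## 6. Fixed networks

A *closed system* is a fixed network together with a finite list of trips, each with its price, rule and legs. The adversary may request only these trips, at any times.

**Theorem 10.** *If a closed system has a $\rho$-competitive algorithm without expiry, then it has a $2\rho$-competitive algorithm for every common validity period $T$. For every $\varepsilon>0$ there is a closed system with ratio 1 without expiry and randomized ratio at least $2-\varepsilon$ for finite $T$.*

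**Proof.** For the first claim, restart the algorithm at every multiple of $T$. Each card of `OPT` meets at most two of the resulting intervals.

For the second claim, let $B$ and $n$ be large. There is a *master card* of price $B$, and there are cards $(t,v)$ of price 1 for all integers $1-B\le t\le n$ and $v\in[B]$. For every $t\in[n]$ and every choice of $v_{t-B},\dots,v_{t-1}$ there is a trip. It is free if the traveler holds some card $(t,\cdot)$ and, in addition, either the master card or all cards $(s,v_s)$ with $t-B\le s<t$. Otherwise it costs $B+1$. We may assume that nobody pays this fare, because it can be avoided by buying cards at the same cost.

Without expiry, suppose the requests involve $d\ge1$ different values of $t$. Any solution needs one card for each value. For the smallest value it also needs either the master card or $B$ further cards. So it costs at least $B+d$. An online algorithm matches this by buying the master card and one card for each new $t$.

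With expiry, scale time so that $T=B+1$. Choose all $v_s$ independently and uniformly, and request the corresponding trip at each time $t\in[n]$. Offline we can buy the first $B$ cards at time 1 and $(t,v_t)$ at time $t$, at total cost $B+n$.

An online algorithm must buy a card $(t,\cdot)$ before it learns $v_t$. Call $t<n$ *lucky* if up to time $t$ it has made exactly one such purchase, and that card is $(t,v_t)$. This has probability at most $1/B$. If $t$ is not lucky, the algorithm either buys a second card $(t,\cdot)$ or holds a master card at time $t+1$. One master card serves at most $B+1$ requests. So the expected cost is at least

$$(n-1)\Big(1+\Big(1-\frac1B\Big)\frac B{B+1}\Big)=(n-1)\,\frac{2B}{B+1}.$$

The ratio tends to 2 as first $n$ and then $B$ tend to infinity. □

## 7. Conclusions

For every tariff, the optimal randomized ratio over all networks, with legs of any size, is determined by conditions (1) and (2). One algorithm attains it with a single random threshold, and the hardest inputs make no use of expiry. The networks in our lower bound are very large, so better ratios may be possible in terms of the number of zones.

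For simple requests we have an exact answer for set cover with penalties, but only a factor of 4 in general. The obstacle is that the profiles of Lemma 5 need not be monotone, whereas the distribution function of a threshold is.

**Problem 11.** *Is the optimal randomized ratio on simple requests independent of the validity periods for every tariff?*

## References

[1] Y. Azar, A. Chiplunkar, S. Kutten, N. Touitou, Set cover with delay – clairvoyance is not required, Proc. ESA, 2020; arXiv:1807.08543.

[2] N. Buchbinder, J. Naor, The design of competitive online algorithms via a primal–dual approach, Found. Trends Theor. Comput. Sci. 3 (2009) 93–263.

[3] C. Coester, A. Turoczy, Primal-dual online algorithms for the parking permit problem, arXiv:2607.08262, 2026.

[4] I. Doron-Arad, J. Naor, A tight $\widetilde\Omega(\sqrt m)$ information-theoretic lower bound for randomized online set cover, arXiv:2609.12183, 2026.

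[5] R. Fleischer, On the Bahncard problem, Theoret. Comput. Sci. 268 (2001) 161–174.

[6] A.R. Karlin, C. Kenyon, D. Randall, Dynamic TCP acknowledgment and other stories about $e/(e-1)$, Algorithmica 36 (2003) 209–224.

[7] T. Kesselheim, M. Molinaro, K. Patton, S. Singla, Online algorithms via minimax and posterior matching, arXiv:2608.01616, 2026.

[8] A. Kumar, R. Manokaran, M. Tulsiani, N.K. Vishnoi, On the optimality of a class of LP-based algorithms, arXiv:0912.1776, 2009.

[9] L. Lovász, Submodular functions and convexity, in: Mathematical Programming: The State of the Art, Springer, Berlin, 1983, pp. 235–257.

[10] T. Lu, Tight lower bounds for online vertex cover under vertex arrivals, arXiv:2608.09210, 2026.

[11] A. Meyerson, The parking permit problem, Proc. FOCS, 2005.

[12] P.A.P. Moran, Random processes in genetics, Proc. Cambridge Philos. Soc. 54 (1958) 60–71.

[13] P. Raghavendra, Optimal algorithms and inapproximability results for every CSP?, Proc. STOC, 2008, pp. 245–254.

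[14] R.T. Rockafellar, Convex Analysis, Princeton University Press, 1970.

[15] M. Timm, S. Storandt, On the multi-kind BahnCard problem, Proc. ATMOS, OASIcs, vol. 85, 2020, pp. 2:1–2:13.

[16] Y. Wang, S.C. Wong, Two-sided online bipartite matching and vertex cover: beating the greedy algorithm, Proc. ICALP, 2015.

[17] D.P. Williamson, D.B. Shmoys, The Design of Approximation Algorithms, Cambridge University Press, 2011.
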